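# Imitation dynamics in potential games on directed and time-varying community networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous-time imitation dynamics for potential population games whose players are divided into communities. The network between the communities may be directed, time-varying, and disconnected. Three settings are treated: undirected networks with any sign-preserving imitation mechanism, weight-balanced networks with monotone mechanisms (including replicator and sigmoid imitation), and arbitrary networks with mechanisms that copy only strictly better actions. In each setting, the population state converges to a single point, provided that the potential is analytic or $C^1$ semialgebraic and that net imitation rates are comparable to reward differences. The limit is a Nash equilibrium if every community has access to every action, even when the equilibria lie on the boundary or form a continuum. Two converse results are proved. Within a class of regular monotone rules, copying only strictly better actions is necessary for convergence on all connected networks. Among irreducible weight matrices with distinct rows, symmetry is necessary for convergence under all community sizes and all mechanisms with comparable rates. Finally, an example with a cubic potential shows that the condition on the rates cannot be omitted.

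## I. Introduction

Imitation is one of the basic learning mechanisms of evolutionary game theory [2], [3]. A player meets another one, compares the two rewards, and possibly adopts the other's action. Since this requires no knowledge of the game, it is natural to ask when it leads a population to a Nash equilibrium. For potential games in a fully mixed population, the question is studied in [2], [4].

Como, Fagnani, and Zino [1] introduced a model in which meetings are governed by a network of communities. Their main convergence theorem [1, Theorem 2] concerns potential games on constant, undirected, connected networks. It states that fully supported trajectories approach a set made of the Nash equilibria and of certain boundary rest points that need not be Nash. Convergence to a single Nash equilibrium is deduced when the equilibria are finite in number and fully supported. Directed, disconnected, and dynamic networks are listed there as open problems. Later work has added Markov switching [5] and migration between communities [6]. In [6], global convergence is proved for the replicator equation with two actions, linear rewards, and symmetric weights, while the result for directed networks takes convergence of the population state as a hypothesis.

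More is known about convergence to a single point when there are no communities. For the replicator equation, it holds in games with a symmetric payoff matrix [7] and in linear congestion and network coordination games [8]. Benaïm [9, Theorem 5.16] proves it for a broad class of dynamics with an analytic Lyapunov function, provided that the limit set meets the interior of the simplex. Anagnostides et al. [10] show that follow-the-regularized-leader dynamics with Euclidean regularization converge to a stationary point for analytic objectives on polytopes, and may fail to do so for smooth ones.

Here we prove convergence to a single Nash equilibrium on networks that need not be symmetric, constant, or connected, with no hypothesis on the set of equilibria. Both extensions matter in applications: influence between social groups is seldom reciprocal, and routing games commonly have unused routes and nonunique route flows. The key step is an estimate of the net flow of players across each reward level. It is in the spirit of the use of balanced graphs and sorted partial sums in consensus theory [11], [12]. We combine it with two classical tools, the square-root change of variables [13] and Łojasiewicz's length argument [14]–[16].

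The paper makes three contributions.

1. For three classes of networks and mechanisms, we prove that every population trajectory has finite length, if the potential is analytic or $C^1$ semialgebraic and net imitation rates are comparable to reward differences. The limit is Nash if every community has access to every action (Theorem 1).
2. We characterize the regular monotone rules that guarantee convergence on all connected networks. We also characterize, among irreducible weight matrices with distinct rows, those that guarantee it for all community sizes and all mechanisms with comparable rates (Corollaries 2 and 3).
3. We show that the condition on the rates cannot be omitted. The same example shows that [1, Theorem 2] needs an additional hypothesis (Proposition 2).

Section II presents the model. Section III contains the convergence analysis, and Section IV the converse results. Section V lists some open questions. Four technical proofs are deferred to the Appendix.

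As for notation, $\mathbf 1$ is the all-one vector, $[a]_+=\max\{a,0\}$, and $\otimes$ is the Kronecker product. In estimates, $c,c',c''$ are positive constants that may change from line to line. Relations involving time derivatives hold for almost every time.

## II. Model and assumptions

### A. Games, networks, and mechanisms

The model is that of [1], except that the weights may depend on time.

**Population game.** Let $\mathcal A$ be a set of $n\ge2$ actions and $\mathcal Y$ the simplex of probability vectors on $\mathcal A$. Action $i$ has a continuous reward $r_i:\mathcal Y\to\mathbb R$. A population state $y$ is a *restricted Nash equilibrium* if all actions in its support have the same reward. It is a *Nash equilibrium* if this reward is also maximal over $\mathcal A$. The two sets are denoted by $\mathcal Y^\bullet$ and $\mathcal Y^*$.

The game is *potential* if there is a $C^1$ function $\Phi$ on a neighborhood of $\mathcal Y$ with $r_j-r_i=\partial_j\Phi-\partial_i\Phi$ on $\mathcal Y$. We call $\Phi$ *tame* if it is, in addition, real analytic or semialgebraic. Congestion games with continuous piecewise polynomial costs have tame potentials.

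**Community network.** The communities form a finite set $\mathcal H$ and have sizes $\eta_h>0$ that sum to one. The weight $W_{hk}(t)\ge0$ measures how intensely community $h$ observes community $k$. We assume that $W(\cdot)$ is measurable and bounded, with $\inf_tW_{hh}(t)>0$ for all $h$.

The network is *undirected* if $W(t)=W(t)^\top$ for all $t$, and *weight-balanced* if $W(t)\eta=W(t)^\top\eta$ for all $t$. For instance, a directed ring with equal sizes and equal weights is weight-balanced. A constant network is *connected* if $W$ is irreducible.

**Imitation mechanism.** An $i$-player who observes a $j$-player switches to $j$ at rate $f_{ij}(y)\ge0$, where $f_{ij}$ is Lipschitz. The *net rate* is $g_{ij}=f_{ij}-f_{ji}$.

Let $x_{ih}$ be the mass of $i$-players in community $h$. The system state $x$ belongs to $\mathcal X=\{x\ge0:\mathbf 1^\top x=\eta^\top\}$, and the population state is $y=x\mathbf 1$. The imitation dynamics are
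$$\dot x_{ih}=\sum_{j\in\mathcal A}\sum_{k\in\mathcal H}W_{hk}(t)\big(x_{jh}x_{ik}f_{ji}(y)-x_{ih}x_{jk}f_{ij}(y)\big).\tag{1}$$
As in [1, Proposition 1], each initial state has a unique global solution in $\mathcal X$, here in the sense of Carathéodory. Solutions are Lipschitz in time. Positive entries stay positive, because $\dot x_{ih}\ge-cx_{ih}$.

We shall write
$$p_{ih}=\frac{x_{ih}}{\eta_h},\qquad C_{hk}=\eta_hW_{hk}\eta_k,\qquad \Lambda_{ij}=\sum_{h,k}C_{hk}p_{ih}p_{jk}.$$
If the network is undirected, $C$ and $\Lambda$ are symmetric. If it is weight-balanced, each row sum of $C$ equals the corresponding column sum, and the same holds for $\Lambda$. In that case, each of the two matrices has the same total weight in both directions across any cut.

### B. Compatible networks and mechanisms

The first assumption is the sign condition of [1]. The second is a quantitative version of it, unrelated to the assumption with the same number in [1].

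**Assumption 1.** For all $i,j$ and $y$, $\operatorname{sgn}g_{ij}(y)=\operatorname{sgn}(r_j(y)-r_i(y))$.

**Assumption 2.** There are $\alpha,\beta>0$ such that $\alpha|r_j-r_i|\le|g_{ij}|\le\beta|r_j-r_i|$ on $\mathcal Y$, for all $i,j$.

**Definition 1.** A mechanism is *monotone* if, for every $y\in\mathcal Y$ and $s\in\mathbb R$, there is a number $\mu$ such that
$$f_{ji}(y)\le\mu\le f_{ij}(y)\quad\text{whenever } i\ne j \text{ and } r_i(y)\le s\le r_j(y).\tag{2}$$
It is *selective* if $f_{ij}(y)=0$ whenever $i\ne j$ and $r_j(y)\le r_i(y)$.

Thus, a mechanism is monotone when every upward switch across a reward level is at least as fast as every downward switch across that level.

**Example 1.** Let the rewards be Lipschitz. If $f_{ij}=F(r_i,r_j)$, with $F$ Lipschitz, nonincreasing in its first argument and nondecreasing in its second, then (2) holds with $\mu=F(s,s)$. This includes the replicator mechanism $f_{ij}=c+r_j$. It also includes pairwise proportional imitation $f_{ij}=[r_j-r_i]_+$ [17], which is selective. Sigmoid imitation $f_{ij}=(1+e^{-K_{ij}(r_j-r_i)})^{-1}$ is monotone with $\mu=1/2$, for any constants $K_{ij}>0$. These are the three main examples of [1], and all of them satisfy Assumptions 1 and 2.

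**Definition 2.** A network and a mechanism are *compatible* if one of the following holds:

- **(U)** the network is undirected;
- **(B)** the network is weight-balanced and the mechanism is monotone;
- **(S)** the mechanism is selective.

Connectivity will be replaced by a condition on the initial state.

**Definition 3.** A link $(h,k)$ is *persistent* if $\int_t^\infty W_{hk}>0$ for every $t$. An initial state is *accessible* if, for each action $i$ and community $h$, a path of persistent links, possibly of length zero, leads from $h$ to some $k$ with $x_{ik}(0)>0$.

A state with positive entries is accessible on every network. On a constant connected network, accessibility means that $y(0)$ is fully supported.

## III. Convergence on directed and time-varying networks

### A. The flow toward better actions

The two results of this subsection do not use a potential. The first shows that the net flow across every reward level points upward, and bounds the speed of the population state.

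**Lemma 1.** *Consider a compatible network and mechanism, and let Assumption 1 hold. Fix a time and a state, and label the actions so that $r_1\le\dots\le r_n$. Then, for $1\le m<n$,*
$$\varphi_m:=\sum_{j>m}\dot y_j\ \ge\ \sum_hC_{hh}\sum_{i\le m<j}p_{ih}p_{jh}\,g_{ij}\ \ge0,\tag{3}$$
*and*
$$r^\top\dot y\ \ge\ \sum_hC_{hh}\sum_{i<j}p_{ih}p_{jh}\,g_{ij}\,(r_j-r_i)\ \ge0.\tag{4}$$
*If Assumption 2 also holds, then*
$$\|\dot y\|^2\le c\,r^\top\dot y,\tag{5}$$
*with $c$ independent of the time and the state. In case (S), the same bound holds for $\|\dot x\|^2$.*

*Proof.* Summing (1) gives $\varphi_m=\sum_{i\le m<j}(\Lambda_{ij}f_{ij}-\Lambda_{ji}f_{ji})$.

For $i<j$ we define a function $\mu_{ij}:[r_i,r_j]\to[f_{ji},f_{ij}]$. In cases (U) and (S), it is the constant $f_{ji}$. In case (B), choose $\mu(s)$ as in (2) at each of the values $s=r_1,\dots,r_n$, interpolate linearly between consecutive distinct values, and let $\mu_{ij}$ be the restriction of $\mu$. By (2), this restriction lies in $[f_{ji},f_{ij}]$ at the interpolation nodes, hence everywhere.

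For $s\in[r_m,r_{m+1}]$ we have
$$\sum_{i\le m<j}(\Lambda_{ij}-\Lambda_{ji})\,\mu_{ij}(s)=0.$$
Indeed, $\Lambda$ is symmetric in case (U), and $\mu_{ij}=0$ in case (S). In case (B), $\mu(s)$ factors out and the two weights across the cut agree. Therefore
$$\varphi_m=\sum_{i\le m<j}\big(\Lambda_{ij}e_{ij}(s)+\Lambda_{ji}e_{ji}(s)\big),\qquad s\in[r_m,r_{m+1}],\tag{6}$$
where $e_{ij}=f_{ij}-\mu_{ij}$ and $e_{ji}=\mu_{ij}-f_{ji}$ are nonnegative and sum to $g_{ij}$. Summation by parts and (6) give
$$r^\top\dot y=\sum_{m<n}(r_{m+1}-r_m)\varphi_m=\sum_{i<j}\int_{r_i}^{r_j}\big(\Lambda_{ij}e_{ij}(s)+\Lambda_{ji}e_{ji}(s)\big)\,ds.\tag{7}$$
Both $\Lambda_{ij}$ and $\Lambda_{ji}$ are at least $\sum_hC_{hh}p_{ih}p_{jh}$. Hence (6) implies (3), and (7) implies (4).

Now let Assumption 2 hold. In case (B), $\mu(r_l)$ and $\mu(r_{l+1})$ lie in an interval of length $g_{l,l+1}\le\beta(r_{l+1}-r_l)$. So, in all three cases, $e_{ij}$ and $e_{ji}$ are $\beta$-Lipschitz.

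Let $e$ be either of them and let $\bar e$ be its maximum, so that $\bar e\le\beta(r_j-r_i)$. On one side of a maximizer, $[r_i,r_j]$ contains an interval of length $\bar e/(2\beta)$ on which $e\ge\bar e/2$. Thus $\int e\ge\bar e^2/(4\beta)$. By the Cauchy–Schwarz inequality and (7), the quantity $\sigma=\sum_{i\ne j}\Lambda_{ij}\bar e_{ij}$ satisfies
$$\sigma^2\le\Big(\sum_{h,k}C_{hk}\Big)\sum_{i\ne j}\Lambda_{ij}\bar e_{ij}^2\le c\,r^\top\dot y.$$
By (6), $0\le\varphi_m\le\sigma$. Since $\dot y_m=\varphi_{m-1}-\varphi_m$, with $\varphi_0=\varphi_n=0$, this proves (5). In case (S), $\bar e_{ij}=f_{ij}$ for all $i\ne j$, so $\sum_{i,h}|\dot x_{ih}|\le2\sigma$. ∎

In a fully mixed population, limits of interior imitation trajectories are known to be Nash equilibria [2], [3]. The next result extends this fact.

**Proposition 1.** *Consider a compatible network and mechanism, and let Assumption 1 hold. If $x(0)$ is accessible and $y(t)\to y^*$, then $y^*\in\mathcal Y^*$.*

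*Proof.* Let $\mathcal B$ be the set of actions with maximal reward at $y^*$. We may assume that $\mathcal B\ne\mathcal A$. Put $b_h=\sum_{j\in\mathcal B}p_{jh}$, and let $\bar f$ bound all the rates.

There is $\gamma>0$ such that, for large $t$, we have $r_i<r_j$ and $g_{ij}\ge\gamma$ for all $i\notin\mathcal B$ and $j\in\mathcal B$. Then (3) yields
$$\frac d{dt}\sum_h\eta_hb_h\ge c\sum_hb_h(1-b_h).$$
Each function $b_h(1-b_h)$ is therefore integrable. Being Lipschitz, it tends to zero, so $b_h$ tends to $0$ or to $1$. Let $\mathcal Z$ be the set of communities with $b_h\to0$. It suffices to show that $\mathcal Z$ is empty.

From (1), $\eta_h\dot b_h=\sum_kC_{hk}\psi_{hk}$, where
$$\psi_{hk}=\sum_{i\notin\mathcal B,\ j\in\mathcal B}\big(p_{ih}p_{jk}f_{ij}-p_{jh}p_{ik}f_{ji}\big).$$
For $h\in\mathcal Z$, $k\notin\mathcal Z$, and large $t$,
$$\psi_{hk}\ge\gamma(1-b_h)b_k-\bar f\,b_h(1-b_k)\ge\gamma/2.$$
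Put $\kappa(t)=\sum_{h\in\mathcal Z,\,k\notin\mathcal Z}C_{hk}$, and consider the remaining sum $\sum_{h,k\in\mathcal Z}C_{hk}\psi_{hk}$. In case (S), each of its terms is nonnegative. In case (U), the sum is nonnegative because $\psi_{hk}+\psi_{kh}\ge0$.

In case (B), apply (2) at a level separating $\mathcal B$ from its complement. This gives $\psi_{hk}\ge\mu(b_k-b_h)$, with a common $\mu\in[0,\bar f]$. Using weight balance first at each node and then across the cut, we obtain
$$\sum_{h,k\in\mathcal Z}C_{hk}\psi_{hk}\ge\mu\sum_{h\in\mathcal Z}b_h\sum_{k\notin\mathcal Z}(C_{hk}-C_{kh})\ge-\bar f\,\kappa(t)\sum_{h\in\mathcal Z}b_h.$$

In all cases, $z=\sum_{h\in\mathcal Z}\eta_hb_h$ satisfies $\dot z\ge\gamma\kappa/4\ge0$ for large $t$. Since $z\ge0$ and $z\to0$, both $z$ and $\kappa$ vanish for almost all large $t$. Hence no action of $\mathcal B$ was initially played in $\mathcal Z$, and no persistent link leaves $\mathcal Z$. Accessibility forces $\mathcal Z=\emptyset$. ∎

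### B. Global convergence for potential games

We use the Łojasiewicz gradient inequality [14], [15] in the following form. If $\Psi$ is real analytic, or $C^1$ and semialgebraic, near a point $u_0$, then there are $c>0$ and $\theta\in(1/2,1)$ such that
$$|\Psi(u)-\Psi(u_0)|^\theta\le c\,\|\nabla\Psi(u)\|\quad\text{for all } u \text{ near } u_0.\tag{8}$$

**Theorem 1.** *Consider a potential game and a compatible network and mechanism, and let Assumption 1 hold. Then $\Phi(y(t))$ is nondecreasing along every solution of (1). Moreover:*

*(i) If the network is constant and connected, then $\operatorname{dist}(y(t),\mathcal Y^\bullet)\to0$. If, in addition, $\mathcal Y^\bullet$ is finite and $y(0)$ is fully supported, then $y(t)$ converges to a Nash equilibrium.*

*(ii) If $\Phi$ is tame and Assumption 2 holds, then for every initial state there is $\nu>0$ such that*
$$\int_t^\infty\|\dot y(s)\|\,ds=O(t^{-\nu}).\tag{9}$$
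*In particular, $y(t)$ converges to a point $y^*$. If $x(0)$ is accessible, then $y^*$ is a Nash equilibrium. In case (S), (9) also holds for $\dot x$, so the system state converges.*

*Proof.* Since $\mathbf 1^\top\dot y=0$, we have $\dot\Phi=r^\top\dot y$. By (4),
$$\dot\Phi\ge cD(x),\qquad D(x):=\sum_h\sum_{i,j}p_{ih}p_{jh}\,g_{ij}\,(r_j-r_i)\ge0.$$
Hence $\Phi(y(t))$ is nondecreasing and has a limit $\Phi_\infty$.

**(i)** The function $D(x(t))$ is integrable and uniformly continuous, so it tends to zero. Thus $D$ vanishes on the $\omega$-limit set of $x(t)$, which is forward invariant. At a point of this set, all actions played in a community $h$ have a common reward $\rho_h$.

Suppose that $W_{hk}>0$ and $\rho_h<\rho_k$. Take an action $i$ played in $h$ and an action $j$ played in $k$. Then $x_{jh}=0$ and $\dot x_{jh}\ge W_{hk}x_{ih}x_{jk}f_{ij}>0$. Shortly afterwards, $i$ and $j$ are both played in $h$ and have different rewards, so $D>0$. This contradicts invariance.

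Therefore $\rho_h\ge\rho_k$ along every link. By connectivity all the $\rho_h$ coincide, so $y\in\mathcal Y^\bullet$. If $\mathcal Y^\bullet$ is finite, the $\omega$-limit set of $y(t)$, being connected, is a single point, and Proposition 1 applies.

**(ii)** For matrices $u\in\mathbb R^{\mathcal A\times\mathcal H}$ with nonzero columns $u_h$, let $\Psi(u)$ be the value of $\Phi$ at the state with entries $\sum_h\eta_hu_{ih}^2/\|u_h\|^2$. This function is analytic, or $C^1$ and semialgebraic. At the point $u_{ih}=\sqrt{p_{ih}}$,
$$\frac{\partial\Psi}{\partial u_{ih}}=2\eta_hu_{ih}\Big(r_i-\sum_jp_{jh}r_j\Big).$$
By Assumption 2,
$$\|\nabla\Psi\|^2=2\sum_h\eta_h^2\sum_{i,j}p_{ih}p_{jh}(r_j-r_i)^2\le cD(x).$$

The set of matrices with unit columns and $\Psi=\Phi_\infty$ is compact, and $u(t)$ approaches it. Cover it by finitely many neighborhoods on which (8) holds, and let $\theta$ be the largest of the exponents. Then $E(t)=\Phi_\infty-\Phi(y(t))$ satisfies
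$$-\dot E\ge cE^{2\theta}\quad\text{for large } t.\tag{10}$$
If $E$ reaches zero, then $y$ is constant from that time on, by (5). Otherwise, (5) and (10) give
$$\|\dot y\|\le c\sqrt{-\dot E}\le c'(-\dot E)E^{-\theta},$$
so that $\int_t^\infty\|\dot y\|\le c''E(t)^{1-\theta}$. Integrating (10) gives $E(t)=O(t^{-1/(2\theta-1)})$. This proves (9) with $\nu=(1-\theta)/(2\theta-1)$. In case (S), the same argument applies to $\dot x$. The Nash property follows from Proposition 1. ∎

**Remark 1.** On constant networks, accessibility cannot be weakened. If no community reachable from $h$ initially plays $i$, then $x_{ih}(t)=0$ for all $t$. The Nash equilibrium is then out of reach in any game where $i$ is strictly dominant.

We next describe how the actions are distributed among the communities in the limit. For a constant network, put
$$A_{hk}=W_{hk}\eta_k,\qquad d=A\mathbf 1,\qquad L=\operatorname{diag}(d)-A.$$
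The following lemma, proved in Appendix A, is a perturbative form of [1, Proposition 3] and [6, Theorem 1].

**Lemma 2.** *For each constant connected network and each action set, there is $\varepsilon_0\in(0,1)$ with the following property. Let Assumption 1 hold and let $y(t)\to y^*\in\mathcal Y^\bullet$. If there is $\mu>0$ with $|f_{ij}(y^*)-\mu|\le\varepsilon_0\mu$ for all distinct $i,j$ in the support of $y^*$, then $x(t)\to y^*\eta^\top$.*

Combining Example 1, Theorem 1, and Lemma 2 gives the following.

**Corollary 1.** *Consider a game with Lipschitz rewards and a tame potential, a constant connected network, and a fully supported $y(0)$.*

*(i) Under pairwise proportional imitation, $x(t)$ converges and the limit of $y(t)$ is a Nash equilibrium.*

*(ii) Under replicator or sigmoid imitation, if the network is weight-balanced, then $x(t)\to y^*\eta^\top$ for some Nash equilibrium $y^*$.*

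To complete the comparison with [1], let $\mathcal Y^\circ$ consist of the Nash equilibria and of the restricted Nash equilibria on those faces $\{y_i=0\}$ that contain a Nash equilibrium. According to [1, Theorem 2], on an undirected connected network, Assumption 1 alone makes fully supported trajectories approach $\mathcal Y^\circ$. Theorem 1 sharpens this to convergence to a point of $\mathcal Y^*$ when $\mathcal Y^\bullet$ is finite, or when $\Phi$ is tame and Assumption 2 holds. Some additional hypothesis is needed even for the weaker conclusion.

**Proposition 2.** *There are a six-action game with a cubic potential, a mechanism satisfying Assumption 1, and a fully supported solution of (1) with one community, such that $y(t)$ does not converge and has no limit point in $\mathcal Y^\circ$.*

The construction is in Appendix B. The argument in [1] treats one absent action as profitable along a whole connected set of restricted equilibria. In our example, the profitable action changes along that set.

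## IV. Networks and mechanisms that prevent convergence

We now show that convergence can fail without compatibility, even for strictly concave quadratic potentials. All networks in this section are constant.

Let $\mathcal T=\{\xi\in\mathbb R^{\mathcal A}:\mathbf 1^\top\xi=0\}$. Given a fully supported Nash equilibrium $y^*$ and $C^1$ net rates, define two operators on $\mathcal T$ by
$$(M\xi)_i=\sum_jf_{ij}(y^*)(y_j^*\xi_i-y_i^*\xi_j),\qquad (N\xi)_i=y_i^*\sum_jy_j^*\,\nabla g_{ij}(y^*)^\top\xi.$$
The next lemma is proved in Appendix C by a standard cone argument.

**Lemma 3.** *In this setting, let Assumption 1 hold, and suppose that*
$$J=-L\otimes M-(d\eta^\top)\otimes N$$
*has an eigenvalue with positive real part. Then the initial states for which $x(t)\to y^*\eta^\top$ form a Lebesgue-null subset of $\mathcal X$.*

### A. Rules that converge on every connected network

**Theorem 2.** *Consider a game with a $C^2$ potential whose Hessian is negative definite on $\mathcal T$, and suppose that its unique Nash equilibrium $y^*$ is fully supported. Consider a monotone mechanism satisfying Assumptions 1 and 2, with $C^1$ net rates and $f_{ij}(y^*)>0$ for $i\ne j$. Then there is a connected network with three communities on which $y(t)\to y^*$ only for a null set of initial states.*

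*Proof.* By (2), the rates $f_{ij}(y^*)$, $i\ne j$, have a common value $\mu>0$. Hence $M=\mu I$.

The operator $-N$ is the derivative at $y^*$ of the field $V_i(y)=-y_i\sum_jy_jg_{ij}(y)$. Near $y^*$,
$$c\,\|y-y^*\|\,\|V\|\ge r^\top V=\tfrac12\sum_{i,j}y_iy_j\,g_{ij}\,(r_j-r_i)\ge c'\|y-y^*\|^2.$$
Thus $N$ is invertible and has a possibly complex eigenvalue $\kappa\ne0$. The spectrum of $J$ contains that of $-\mu L-\kappa d\eta^\top$.

For $m>1$, take
$$A=\begin{pmatrix}1&1&0\\0&1&1\\1&0&m-1\end{pmatrix},\qquad d=(2,2,m)^\top,$$
and let $\eta=(1,0,0)^\top$ for the moment. Then
$$\det(zI+\mu L+\kappa d\eta^\top)=(z+\mu+2\kappa)(z+\mu)^2+2\kappa\mu(z+\mu)+\mu^2(m\kappa-\mu).$$
As $m\to\infty$, the roots divided by $m^{1/3}$ tend to the three cube roots of $-\mu^2\kappa$. At least one of these has positive real part. Fix $m$ so large that the polynomial has a root with positive real part.

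With $A$ fixed, such a root persists when $\eta$ is replaced by a nearby positive probability vector. The weights $W_{hk}=A_{hk}/\eta_k$ then define a connected network. On it, $y(t)\to y^*$ implies $x(t)\to y^*\eta^\top$ by Lemma 2, and Lemma 3 concludes the proof. ∎

In particular, weight balance cannot be dropped from Corollary 1(ii).

Let $\mathcal I$ be a nondegenerate compact interval. By a *regular monotone rule* we mean a Lipschitz function $F:\mathcal I^2\to[0,\infty)$, nonincreasing in its first argument and nondecreasing in its second, such that $F(a,b)-F(b,a)$ is $C^1$ and is at least $\alpha(b-a)$ for $b\ge a$, with $\alpha>0$.

**Corollary 2.** *For a regular monotone rule and $f_{ij}=F(r_i,r_j)$, the following are equivalent:*

*(a) $F(a,b)=0$ whenever $b\le a$;*

*(b) on every connected network, in every game with a tame potential and Lipschitz rewards in $\mathcal I$, every fully supported trajectory $y(t)$ converges to a Nash equilibrium.*

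*Proof.* Such a mechanism is monotone and satisfies Assumptions 1 and 2. Under (a) it is selective, and Theorem 1 gives (b).

If (a) fails, monotonicity and continuity give $F(a,a)>0$ at some interior point $a$ of $\mathcal I$. Apply Theorem 2 to the two-action congestion game $r_i=a-\varepsilon(y_i-1/2)$, with $\varepsilon>0$ small. ∎

### B. Networks on which every mechanism converges

The entries of $L$ and $d$ are linear in $\eta$, so $\eta^\top Ld$ and $\eta^\top L^2d$ are homogeneous polynomials in $\eta$. The following fact is proved in Appendix D.

**Lemma 4.** *If both polynomials vanish identically and $W_{ab}\ne W_{ba}$, then rows $a$ and $b$ of $W$ are equal.*

**Theorem 3.** *Let $W$ be irreducible, with $W_{ab}\ne W_{ba}$ for two communities whose rows differ. Then, for almost every vector of sizes $\eta$, there are a three-action game with a strictly concave quadratic potential and a mechanism satisfying Assumptions 1 and 2, such that $y(t)$ converges to the unique Nash equilibrium only for a null set of initial states.*

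*Proof.* By Lemma 4, for almost every $\eta$, one of $\eta^\top Ld$ and $\eta^\top L^2d$ is nonzero. Fix such an $\eta$. The rational function
$$\chi(m)=\eta^\top(I+mL)^{-1}d,\qquad m\ge0,$$
is then nonconstant, as its expansion at zero shows. Hence $\chi(m)\ne\chi(1)$ for all $m\ne1$ close enough to $1$.

Let $y^*=\mathbf 1/3$. For symmetric weights $s$ on pairs of actions, put $(\Delta_s\xi)_i=\sum_js_{ij}(\xi_i-\xi_j)$. The map $s\mapsto\Delta_s$ is a linear bijection onto the symmetric operators on the plane $\mathcal T$, and unit weights give $3I$.

Let $u=(1,-1,0)^\top/\sqrt2$, and take an orthonormal basis $v_1,v_2$ of $\mathcal T$ with $u=(v_1+v_2)/\sqrt2$. Choose $s$ so that $M=\Delta_s/3$ satisfies $Mv_1=v_1$ and $Mv_2=mv_2$. Take $m\ne1$ so close to $1$ that $\chi(m)\ne\chi(1)$ and $|s_{ij}-1|\le\varepsilon_0$, with $\varepsilon_0$ as in Lemma 2.

Define $\delta=(I+L\otimes M)^{-1}(d\otimes u)$. Its weighted average over the communities is
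$$\bar\delta=\sum_h\eta_h\delta_h=\frac{\chi(1)v_1+\chi(m)v_2}{\sqrt2},$$
which is not a multiple of $u$. So there is $w\in\mathcal T$ with $w^\top u=1$ and $w^\top\bar\delta=-1$. If $N$ were equal to $uw^\top$, we would have
$$J\delta=-(L\otimes M)\delta+d\otimes u=\delta.\tag{11}$$

It remains to approximate this $N$. For $\varepsilon>0$, let $H=ww^\top+\varepsilon I$, and take symmetric weights $k_{12}=9/2$ and $k_{13}=k_{23}=\varepsilon$. Set
$$r(y)=-H(y-y^*),\qquad f_{ij}=s_{ij}+k_{ij}[r_j-r_i]_+\quad(i\ne j).$$
The potential $-\frac12(y-y^*)^\top H(y-y^*)$ is strictly concave. Since $g_{ij}=k_{ij}(r_j-r_i)$, both assumptions hold. The operator $M$ is the one chosen above, and
$$N=\tfrac19\Delta_kH\longrightarrow uu^\top ww^\top=uw^\top\quad\text{as }\varepsilon\to0.$$
By (11), $J$ has an eigenvalue near $1$ for small $\varepsilon$. Lemmas 2 and 3 complete the proof. ∎

The asymmetry in Theorem 3 may be arbitrarily small. Together with Theorem 1, the result gives a second characterization.

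**Corollary 3.** *For an irreducible $W$ with pairwise distinct rows, the following are equivalent:*

*(a) $W$ is symmetric;*

*(b) for all community sizes, all games with a tame potential, and all mechanisms satisfying Assumptions 1 and 2, every fully supported trajectory $y(t)$ converges to a Nash equilibrium.*

## V. Conclusion

For tame potentials, net rates comparable to reward differences, and accessible initial states, imitation leads to a single Nash equilibrium whenever the network and the mechanism are compatible. The symmetry required of the network decreases as the mechanism becomes more discriminating. Undirected networks suffice for sign-preserving mechanisms, weight-balanced networks suffice for monotone ones, and selective mechanisms need no symmetry. Corollaries 2 and 3 show, within the stated classes, that the two extreme cases cannot be enlarged.

Several questions remain. Theorem 3 does not cover the exceptional community sizes for which a directed network is weight-balanced, and we do not know whether monotonicity is needed there. We have also not described the attractors that arise in Theorems 2 and 3. Finally, it would be useful to combine the present estimates with the migration model of [6].

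## Appendix

### A. Proof of Lemma 2

Put $s_{ij}=f_{ij}(y^*)$ for distinct $i,j$ in the support of $y^*$, and $s_{ij}=\mu$ otherwise. By Assumption 1, $s$ is symmetric. The terms of (1) that involve an action outside the support tend to zero. Hence the vectors $p_i=(p_{ih})_h$ satisfy
$$\dot p_i=-\mu Lp_i+R_i+o(1),\qquad R_{ih}=\sum_{j,k}A_{hk}(s_{ij}-\mu)(p_{jh}p_{ik}-p_{ih}p_{jk}).$$
By connectivity, the eigenvalues of $L$ on $\mathbb R^{\mathcal H}/\operatorname{span}(\mathbf 1)$ have positive real parts. This quotient therefore has an inner product with $\langle v,Lv\rangle\ge\lambda|v|^2$ for some $\lambda>0$.

Let $U=\sum_i|p_i|^2$. Then
$$|p_{jh}p_{ik}-p_{ih}p_{jk}|\le|p_{ik}-p_{ih}|+|p_{jk}-p_{jh}|\le c\sqrt U.$$
It follows that $\dot U\le-2\mu(\lambda-c'\varepsilon_0)U+o(1)$, where $c'$ depends only on the network and on $n$. If $\varepsilon_0<\lambda/c'$, then $U\to0$. Thus $p_{ih}-p_{ik}\to0$ for all $h,k$, and $p_{ih}\to y_i^*$. ∎

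### B. Proof of Proposition 2

A slow oscillation will drive two actions to extinction, although at least one of them is always profitable. A similar device is used in [10] for different dynamics and a nonanalytic objective. Here the potential is a polynomial, and the oscillation comes from the mechanism.

**The game.** Let $\mathcal A=\{0,\dots,5\}$ and $\varepsilon=10^{-3}$. Write $u=y_1-\frac14$, $v=y_2-\frac14$, $w=y_3-\frac14$, and let
$$\Phi=-\varepsilon v^2(1+u)-\varepsilon w^2(1-u)+y_4(4\varepsilon+u)+y_5(4\varepsilon-u)+y_4y_5/\varepsilon.$$
The rewards are $r_i=u+\rho_i$, where $\rho_i=\partial_i\Phi$:
$$\begin{aligned}\rho_0&=0,&\rho_1&=\varepsilon(w^2-v^2)+y_4-y_5,\\ \rho_2&=-2\varepsilon v(1+u),&\rho_3&=-2\varepsilon w(1-u),\\ \rho_4&=4\varepsilon+u+y_5/\varepsilon,&\rho_5&=4\varepsilon-u+y_4/\varepsilon.\end{aligned}$$

Suppose that a Nash equilibrium has $y_4y_5=0$. Comparing $\rho_4$ with $\rho_5$ gives $y_4+y_5\le2\varepsilon$. Then some action $i\le3$ is played, and $\rho_i\le3\varepsilon$ for all $i\le3$. This is impossible, since $\max\{\rho_4,\rho_5\}\ge4\varepsilon$. Consequently, no state with support $\{0,1,2,3\}$ belongs to $\mathcal Y^\circ$.

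**The mechanism.** Put $\ell=-\log v^2$, $q=1+\frac1{10}(\cos\ell+\sin\ell)$, and $\vartheta=\varepsilon e^{-4\pi}/10$. Let $f_{ij}=[g_{ij}]_+$, where $g$ is antisymmetric and
$$g_{01}=\rho_1/\varepsilon,\qquad g_{02}=-2v^3/q,\qquad g_{03}=-2w^3,\qquad g_{45}=\vartheta(r_5-r_4),$$
$$g_{ij}=(r_j-r_i)^5\quad(1\le i<j\le3),\qquad g_{ij}=\min\{\vartheta(r_j-r_i),\,r_j-r_i\}\quad(i\le3<j).$$
We set $g_{02}=0$ at $v=0$. The rates are Lipschitz and satisfy Assumption 1. Since $r_0=u$, each $f_{ij}$ is a function of $r_i$ and $r_j$ alone. With $W=1$, the dynamics are $\dot y_j=y_j\sum_iy_ig_{ij}$.

**The trajectory.** Introduce a time $s$ by $ds=y_0\,dt$, starting from $s_0=e^{2\pi m}$ with $m$ a large integer. Start from $y_1=e^{1/10}/4$, $v=w=s_0^{-1/2}$, and $y_4=y_5=\zeta$, where $\zeta>0$ is chosen after $m$. We show that the inequalities
$$|u|<\tfrac18,\qquad \tfrac12<v\sqrt s<2,\qquad\tfrac12<w\sqrt s<2,\qquad y_4,y_5<s^{-3}\tag{12}$$
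never fail. The constants implicit in $O(\cdot)$ below do not depend on $m$ or $\zeta$.

While (12) holds, $y_0\ge1/10$. With primes denoting derivatives in $s$,
$$(\log y_1)'=w^2-v^2+O(s^{-5/2}),$$
$$v'=-\frac{v^3}{2q}\big(1+O(s^{-1/2})\big),\qquad w'=-\frac{w^3}{2}\big(1+O(s^{-1/2})\big).$$
Both $w^{-2}$ and $e^\ell(1+\frac1{10}\sin\ell)$ therefore have derivative $1+O(s^{-1/2})$. Both start at $s_0$, so both equal $s+O(s^{1/2})$. Moreover,
$$\big(\ell+\tfrac1{10}(\sin\ell-\cos\ell)\big)'=q\ell'=v^2+O(s^{-3/2}).$$
Integrating the equation for $y_1$ now gives
$$\log(4y_1)=\tfrac1{10}\cos\ell+\log\big(1+\tfrac1{10}\sin\ell\big)-\tfrac1{10}\sin\ell+O(s_0^{-1/2}).$$
For large $m$, we have $|\ell-\log s|\le0.11$, and hence
$$\big|\log(4y_1)-\tfrac1{10}\cos\log s\big|\le0.02.\tag{13}$$
In particular, $|u|\le1/30$, while $v\sqrt s$ and $w\sqrt s$ lie in $[0.9,1.1]$.

By (13), $u\le-7\varepsilon$ when $\cos\log s\le-1/2$, and then $\rho_4\le-2\varepsilon$. All reward differences are at most $1$ while (12) holds. Thus $(\log y_4)'\le10\vartheta$ always, and $(\log y_4)'\le10\vartheta-2\varepsilon$ when $\cos\log s\le-1/2$.

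If $s\ge e^{4\pi}s_0$, the latter condition holds on a subinterval of $[e^{-4\pi}s,s]$ of length at least $e^{-4\pi}s$, so $\log(y_4/\zeta)\le-10\vartheta s$. For smaller $s$, we have $\log(y_4/\zeta)\le10\vartheta s\le2\varepsilon s_0-10\vartheta s$. In both cases,
$$y_4\le\zeta\,e^{2\varepsilon s_0-10\vartheta s}.$$
The same bound holds for $y_5$, using the times when $\cos\log s\ge1/2$. For small $\zeta$, it is at most $s^{-3}/2$ for all $s\ge s_0$.

Every inequality in (12) has been improved by a margin, so (12) holds forever and $s\to\infty$. By (13), $y_1$ does not converge. Every limit point has support $\{0,1,2,3\}$ and thus lies outside $\mathcal Y^\circ$. ∎

### C. Proof of Lemma 3

Equation (1) can be written as
$$\dot p_{ih}=\sum_{j,k}A_{hk}\big[f_{ji}(y)(p_{jh}p_{ik}-p_{ih}p_{jk})-g_{ij}(y)\,p_{ih}p_{jk}\big].$$
Put $\delta_{ih}=p_{ih}-y_i^*$. The polynomial that multiplies $f_{ji}$ vanishes at $\delta=0$. Replacing $f_{ji}(y)$ by $f_{ji}(y^*)=f_{ij}(y^*)$ therefore makes an error whose Lipschitz constant on a ball of radius $\varepsilon$ is $O(\varepsilon)$. The remaining field is $C^1$ and vanishes at zero, where its derivative is $J$. Hence $\dot\delta=J\delta+R(\delta)$, and $R$ has an arbitrarily small Lipschitz constant near zero.

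Choose $\lambda>0$ below the largest real part of an eigenvalue of $J$, and different from all these real parts. Solve a Lyapunov equation on each of the stable and unstable subspaces of $J-\lambda I$. This gives a quadratic form $Q$, positive at some vector $v$, with $\dot Q\ge2\lambda Q+\|\xi\|^2$ along $\dot\xi=J\xi$.

In a small closed ball, the difference $\xi$ of two solutions then satisfies $\dot Q\ge2\lambda Q$. If both solutions stay in the ball forever, it follows that $Q(\xi(0))\le0$. So the closed set $\mathcal N$ of points whose forward orbits stay in the ball meets each line parallel to $v$ at most once. By Fubini's theorem, $\mathcal N$ is null.

A solution converging to $y^*\eta^\top$ lies in $\mathcal N$ at some integer time. By Gronwall's inequality, the flow map at each such time has a Lipschitz inverse on its image. The preimages of $\mathcal N$ are therefore null, and so is their union. ∎

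### D. Proof of Lemma 4

Put $\Omega_{hk}=W_{hk}-W_{kh}$, and call a pair *asymmetric* if $\Omega_{hk}\ne0$. For any vector $v$,
$$\eta^\top Lv=\sum_{\{h,k\}}\eta_h\eta_k\Omega_{hk}(v_h-v_k).\tag{14}$$
Take $v=d$ and let $\eta$ be supported on an asymmetric pair $\{h,k\}$. Then $d_h=d_k$ identically, so rows $h$ and $k$ agree in columns $h$ and $k$.

It remains to show that $W_{al}=W_{bl}$ for any third community $l$. Let $\eta$ be supported on $\{a,b,l\}$. If both $\{a,l\}$ and $\{b,l\}$ are asymmetric, then $W_{al}=W_{ll}=W_{bl}$. If neither is, (14) gives $\eta^\top Ld=\eta_a\eta_b\eta_l\Omega_{ab}(W_{al}-W_{bl})$, and the claim follows.

Otherwise, after exchanging $a$ and $b$ if necessary, $\{a,l\}$ is asymmetric and $\{b,l\}$ is not. Put $\sigma=W_{bl}-W_{al}$, $\tau=W_{lb}-W_{ab}$, and $v=d-d_a\mathbf 1$. Then $v_a=0$, $v_b=\sigma\eta_l$, and $v_l=\tau\eta_b$. By (14), the identity $\eta^\top Ld=0$ gives $\Omega_{ab}\sigma+\Omega_{al}\tau=0$. Furthermore, $Ld=Lv$ and
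$$(Lv)_b-(Lv)_a=v_b(d_a+v_b-v_l),\qquad (Lv)_l-(Lv)_a=v_l(d_a+v_l-v_b).$$
Applying (14) to $Lv$, we obtain
$$\eta^\top L^2d=-2\eta_a\eta_b\eta_l\,\Omega_{ab}\,\sigma\,(\sigma\eta_l-\tau\eta_b).$$
This vanishes identically only if $\sigma=0$. ∎
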